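\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}

\newcommand{\barF}{\overline{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\eop}{\hfill$\square$}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}

\numberwithin{equation}{section}

\begin{document}

\title[Enveloping Expansions]{Enveloping Expansions of the Mean Residual Life}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\sc Abstract.}
Bradley and Gupta expanded the mean residual life at large ages in
terms of the failure rate and its derivatives. We ask when consecutive
partial sums of their series enclose the mean residual life at
\emph{every} age. For smooth positive densities on a half-line with
finite mean, this happens precisely when the reciprocal failure rate is
a completely monotone or Bernstein function of the cumulative hazard.
We find all natural exponential families of such densities that have
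the property throughout. There are two kinds, and a gamma distribution
qualifies if and only if its shape is at least $1/2$. Whenever the
property holds, the series, although often divergent, yields nested
bounds that converge to the mean residual life. The exact rate is
obtained for densities that vanish at the left endpoint and whose
negative logarithm has an operator monotone derivative.

\section{Introduction and Background}\label{sect:Intro}

Let $X$ have a positive, infinitely differentiable density $f=e^{-V}$
on $(a,\infty)$, and assume that the mean residual life
$m(t)=E(X-t\mid X>t)$ is finite. These assumptions are in force
throughout. For a lifetime $a=0$, but we allow $a=-\infty$ in order to
include the normal distribution. Write $\barF$ for the survival
function, $r=f/\barF$ for the failure rate, $s=1/r$ for its reciprocal,
and $R=-\log\barF$ for the cumulative hazard. Then
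\begin{equation}
   m(t)=e^{R(t)}\int_t^\infty e^{-R(x)}\,dx,\qquad
   s(t)=\int_0^\infty e^{V(t)-V(t+y)}\,dy.
\label{ms}
\end{equation}
With $\Theta=s\,d/dt$, Bradley and Gupta (2003) introduced the
approximations
\begin{equation}
   S_k=s+\Theta s+\cdots+\Theta^k s,\qquad k=0,1,2,\dots,
\label{Sk}
\end{equation}
to $m$, thereby refining a formula of Chaubey and Sen (1999). Related
expansions appear in Gupta and Bradley (2003).

An asymptotic formula does not say how large the error is at a given
age, nor what its sign is. Let us call a distribution
\emph{enveloping} if $m(t)$ lies between $S_{k-1}(t)$ and $S_k(t)$ for
all $k\ge1$ and all $t>a$. The error is then always a fraction of the
first neglected term, as it is in Stirling's series. Which
distributions are enveloping, and can the gap between the bounds be
closed using only the failure rate and its derivatives at the age in
question?

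In \S\ref{sect:Env} we give a criterion for a single distribution, and
then classify the natural exponential families on $(0,\infty)$ all of
whose members are enveloping. In \S\ref{sect:Conv} we bound the terms
of the series for these families, and obtain convergent bounds for
every enveloping distribution. In \S\ref{sect:Rate} we show that the
$n$th bounds have error $\exp\{-(4+o(1))\sqrt{nR(t)}\}$ for a class
that includes the normal distribution and the gamma distributions of
shape greater than one. The proof shows that for this class the inverse
of $R$ is operator monotone.

The related general inequalities known to us are of low order. It is
classical that a log-concave density has increasing failure rate, so
that $m\le s$. Baricz (2012) gives convexity criteria for $s$, and
Goldstein and Wachter (2026) deduce convexity of $m$ from that of $s$.
For tail integrals, Gray and Wang (1991) construct approximations from
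derivatives of the integrand. Zlatanov (2024) constructs bounds by an
iteration whose validity must be checked at each step; in his normal
example the range of validity shrinks as the iteration proceeds. Here
one condition gives bounds of all orders at all ages. The passage from
a moment sequence to nested rational bounds goes back to Stieltjes (see
Baker and Graves-Morris (1996), Chapter~5). Our contribution is to
determine when it applies to~(\ref{Sk}), and with what accuracy.

\section{Enveloping Behaviour}\label{sect:Env}

A function $g$ is \emph{completely monotone} if $(-1)^kg^{(k)}\ge0$ for
all $k\ge0$. A \emph{Bernstein function} is a nonnegative function on
$(0,\infty)$ with completely monotone derivative. We use the following
standard facts, for which see Schilling, Song and Vondra\v cek (2012).
The completely monotone functions on $(0,\infty)$ are the Laplace
transforms of positive measures on $[0,\infty)$; they and the Bernstein
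functions are analytic in the right half-plane. Both classes are closed
under finite pointwise limits and convergent mixtures. Products of
completely monotone functions are completely monotone, and so is
$g\circ\varphi$ if $g$ and $\varphi'$ are.

It is convenient, and customary, to take $u=R(t)$ as the time variable.
Let $Q:(0,\infty)\to(a,\infty)$ be the inverse of $R$, and put
\[
   q=s\circ Q=Q',\qquad \rho=r\circ Q=1/q,\qquad M=m\circ Q.
\]
In this variable $\Theta$ is $d/du$, and~(\ref{ms}) gives $M=Tq$, where
\[
   Tg(u)=\int_0^\infty e^{-v}g(u+v)\,dv
        =e^u\int_u^\infty e^{-w}g(w)\,dw.
\]
Since $(Tg)'=Tg-g$, we have $q=M-M'$, and~(\ref{Sk}) telescopes:
\begin{equation}
   m(t)-S_{k-1}(t)=M^{(k)}(u),\qquad k\ge1.
\label{rem}
\end{equation}

\begin{Lem}\label{Lem:T}
If $g$ is monotone and continuously differentiable on $(0,\infty)$ and
$T|g|$ is finite, then $T|g'|$ is finite and $(Tg)'=Tg'$.
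\end{Lem}

\noindent{\bf Proof.} As $g'$ has one sign, Tonelli's theorem gives
\[
   Tg(u)-g(u)=\int_0^\infty e^{-v}\int_0^v g'(u+w)\,dw\,dv=Tg'(u).
\]
\eop

\begin{Thm}\label{Thm:Types}
A distribution is enveloping if and only if $q$ is completely monotone
\textup{(type~I)} or a Bernstein function \textup{(type~II)}.
\end{Thm}

\noindent{\bf Proof.} By~(\ref{rem}), enveloping means that
$M^{(k)}M^{(k+1)}\le0$ for all $k\ge1$. For either type, repeated use
of Lemma~\ref{Lem:T} gives $M^{(k)}=Tq^{(k)}$, and this condition
follows.

Conversely, suppose that the condition holds. Then $(M')^2$ is
nonincreasing, so $M'$ cannot change sign. Choose $\e=\pm1$ with
$\e M'\ge0$. If $\varphi\ge0$ and $\varphi\varphi'\le0$ on an open
interval, then $\varphi'\le0$, because every zero of $\varphi$ is a
minimum. Applying this to $\e(-1)^{k-1}M^{(k)}$ for $k=1,2,\dots$ in
turn, we find that $\e M'$ is completely monotone. Hence so is
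$\e q'=\e M'-\e M''$. Since $q>0$, the distribution is of type~I if
$\e=-1$ and of type~II if $\e=1$. \eop

\medskip

The failure rate is nondecreasing for type~I and nonincreasing for
type~II. When $a=0$, type~II says that $Q$ is a critical or subcritical
branching mechanism. Thus $\barF$ is the Laplace transform of a first
passage time of a L\'evy process without positive jumps; see Bertoin,
Roynette and Yor (2004), Propositions~6 and~9.

Since $Q$ is seldom available in closed form, one wants conditions on
the density itself.

\begin{Thm}\label{Thm:Bern}
If $V''$ is completely monotone on $(a,\infty)$, then the distribution
is of type~I, and moreover $\rho$ is a Bernstein function.
\end{Thm}

\noindent{\bf Proof.} For $y>0$, the function $V(t+y)-V(t)$ has the
completely monotone derivative $\int_0^yV''(t+x)\,dx$. By~(\ref{ms}),
$s$ is completely monotone. (For the normal distribution this is well
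known; see Baricz (2012).) Therefore $-\Theta$ preserves complete
monotonicity, and $(-\Theta)^ks\ge0$ for all $k$. This says that $q$ is
completely monotone.

Because $V$ is convex, $f$ ultimately decreases to zero, and so
$f(t)=\int_t^\infty V'(x)f(x)\,dx$. Dividing by $\barF(t)$, we get
\begin{equation}
   \rho=T(V'\circ Q).
\label{rho}
\end{equation}
By Lemma~\ref{Lem:T}, $\rho'=T\big((V''\circ Q)\,q\big)$, which is a
mixture of completely monotone functions. \eop

\medskip

The condition on $V''$ is not necessary for an individual distribution.
For a whole exponential family, however, there is just one alternative
to it, and Theorem~\ref{Thm:Bern} accounts for that one as well.

\begin{Thm}\label{Thm:Family}
Let $h$ be positive and infinitely differentiable on $(0,\infty)$, and
suppose that $Z(\theta)=\int_0^\infty e^{-\theta x}h(x)\,dx$ is finite
for some real $\theta$. Let $\theta_0\ge-\infty$ be the infimum of such
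$\theta$. The densities $f_\theta(x)=e^{-\theta x}h(x)/Z(\theta)$,
$\theta>\theta_0$, are all enveloping if and only if one of the
following holds.
\begin{enumerate}
\item[(I)] The function $-(\log h)''$ is completely monotone.
\item[(II)] We have $\theta_0>-\infty$, and there are a constant
$\kappa\ge0$ and a function $\psi$, with $\psi(0+)=0$ and $\psi'$ a
positive Bernstein function, such that each $f_\theta$ is the density
of $\psi(Y)$, where $Y$ has density proportional to
\[
   \exp\{-\kappa y-(\theta-\theta_0)\psi(y)\},\qquad y>0.
\]
\end{enumerate}
Every member is of type~I in the first case, and of type~II in the
second.
\end{Thm}

\noindent{\bf Proof.} The sufficiency of (I) is
Theorem~\ref{Thm:Bern}. Assume (II), and let $Q_Y$, $q_Y$ and $\rho_Y$
refer to $Y$. As $\psi''$ is completely monotone, so are $q_Y$ and
$\rho_Y'$, by Theorem~\ref{Thm:Bern}. The density of $Y$ at $Q_Y(u)$ is
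$\rho_Y(u)e^{-u}$, and the inverse cumulative hazard of $\psi(Y)$ is
$Q=\psi\circ Q_Y$. Taking logarithms, we obtain
\[
   \kappa Q_Y(u)+(\theta-\theta_0)Q(u)=u-\log\rho_Y(u)+\text{constant}.
\]
Hence
\[
   (\theta-\theta_0)\,q=1-(\kappa+\rho_Y')\,q_Y.
\]
The product on the right is completely monotone and $q>0$, so $q$ is a
Bernstein function.

For necessity, write $V=-\log h$, fix $t>0$ and let $\theta\to\infty$.
The reciprocal failure rate of $f_\theta$ is $s=W/h$, where by Watson's
lemma
\[
   W(t)=\int_0^\infty e^{-\theta y}h(t+y)\,dy
   \sim\sum_{i\ge0}h^{(i)}(t)\,\theta^{-i-1}.
\]
Both $W$ and the formal series satisfy $W'=\theta W-h$, so the
expansion may be differentiated with respect to $t$ any number of
times. Thus $s=\theta^{-1}+O(\theta^{-2})$ and
$s^{(j)}=-V^{(j+1)}\theta^{-2}+O(\theta^{-3})$ for $j\ge1$. Now
$\Theta^ks$ is the sum of $s^ks^{(k)}$ and other products of $k+1$
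factors $s^{(j)}$, in each of which at least two factors have $j\ge1$.
Consequently
\begin{equation}
   \Theta^ks(t)=-V^{(k+1)}(t)\,\theta^{-k-2}+O(\theta^{-k-3}),
   \qquad k\ge1.
\label{tilt}
\end{equation}
If $f_\theta$ is of type~I for arbitrarily large $\theta$,
then~(\ref{tilt}) yields (I).

Otherwise, by Theorem~\ref{Thm:Types}, $f_\theta$ is of type~II for all
large $\theta$, and~(\ref{tilt}) with $k=1$ shows that $V$ is concave.
In particular $V$ lies below a straight line, so $\theta_0>-\infty$.
Replacing $h(x)$ by $e^{-\theta_0x}h(x)$, we may assume that
$\theta_0=0$. Concavity and~(\ref{ms}) show that $s$ is nondecreasing
for every $\theta>0$. A member of type~I therefore has constant $q$,
and so in fact every member is of type~II.

We now let $\theta\downarrow0$. Put
$H_\theta(x)=\int_0^xe^{-\theta y}h(y)\,dy$, $H=H_0$ and
$\kappa=1/H(\infty)\ge0$. Let $g_\theta$ be $Z(\theta)$ times the
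cumulative hazard of $f_\theta$. Then
\[
   g_\theta(x)=\int_0^x\frac{e^{-\theta y}h(y)\,dy}
                            {1-H_\theta(y)/Z(\theta)}
   \longrightarrow g(x):=\int_0^x\frac{h(y)\,dy}{1-\kappa H(y)},
\]
and both $g_\theta$ and $g_\theta'$ converge locally uniformly on
$(0,\infty)$. We have $g=H$ if $\kappa=0$, and
$g=-\kappa^{-1}\log(1-\kappa H)$ otherwise. In either case $g$ maps
$(0,\infty)$ onto itself, and
\begin{equation}
   h=g'e^{-\kappa g}.
\label{hg}
\end{equation}
Let $\psi_\theta$ and $\psi$ be the inverses of $g_\theta$ and $g$. The
function $\psi_\theta'$ is a rescaling of the function $q$ belonging to
$f_\theta$, and is therefore a Bernstein function. Since
$\psi_\theta'=1/(g_\theta'\circ\psi_\theta)\to1/(g'\circ\psi)=\psi'$
pointwise, $\psi'$ is a positive Bernstein function. By~(\ref{hg}), the
substitution $x=\psi(y)$ carries $e^{-\theta x}h(x)\,dx$ into
$e^{-\kappa y-\theta\psi(y)}\,dy$. This is (II). \eop

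\begin{Cor}\label{Cor:Gamma}
The normal distribution is enveloping. A gamma or Weibull distribution
is enveloping if and only if its shape parameter $\alpha$ is at
least~$1/2$.
\end{Cor}

\noindent{\bf Proof.} The normal case follows from
Theorem~\ref{Thm:Bern}. For the gamma case take $h(x)=x^{\alpha-1}$.
The $f_\theta$ differ only in scale, so all or none of them are
enveloping. Condition (I) says that $\alpha\ge1$. In (II) we must have
$\kappa=0$, because $h$ is not integrable, and then $\psi(y)$ is a
multiple of $y^{1/\alpha}$. Its derivative is a Bernstein function
exactly when $1/2\le\alpha\le1$. In the Weibull case $q(u)$ is a
multiple of $u^{1/\alpha-1}$, and Theorem~\ref{Thm:Types} applies. \eop

\medskip

The Weibull density of shape $3$ is log-concave and enveloping, but it
satisfies neither (I) nor (II). Some member of its exponential family
is therefore log-concave without being enveloping.

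Esary and Proschan (1963) proved that $k$-out-of-$n$ systems of
independent, identical components inherit an increasing failure rate.
Theorem~\ref{Thm:Bern} gives the analogue to all orders.

\begin{Cor}\label{Cor:Order}
Every order statistic of an independent sample from a distribution of
type~I is of type~I.
\end{Cor}

\noindent{\bf Proof.} The $j$th smallest of $n$ independent standard
exponential variables has density proportional to
$(1-e^{-x})^{j-1}e^{-(n-j+1)x}$, for which
$V''(x)=(j-1)\sum_{i\ge1}ie^{-ix}$. By Theorem~\ref{Thm:Bern}, its
inverse cumulative hazard $Q_*$ has completely monotone derivative. For
a general parent the inverse cumulative hazard of the order statistic
is $Q\circ Q_*$, with derivative $(q\circ Q_*)Q_*'$. This is completely
monotone if $q$ is. \eop

\medskip

A last example shows that an enveloping series need not be asymptotic.
Take $a=0$ and $q(u)=u+2-e^{-u}$, which is a Bernstein function. Then
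$M(u)=u+3-e^{-u}/2$, and so $m-S_2=-\Theta^2s/2\ne0$ at every age. On
the other hand, $2t+6=(u+2)^2+2e^{-u}$. All $u$-derivatives of
$s-\sqrt{2t+6}$ are thus $O(e^{-u})$, and since $d/dt=q^{-1}d/du$, so
are all its $t$-derivatives. It follows that $se^{-R}\to0$ and
$ss^{(k+1)}=o(s^{(k)})$ for every $k$. These are the hypotheses under
which Theorem~5 of Bradley and Gupta (2003) asserts that
$m-S_n=o(\Theta^ns)$. That theorem therefore needs a further condition,
to exclude cancellation among the monomials of $\Theta^ks$. We make no
use of it.

\section{Convergent Bounds}\label{sect:Conv}

We first ask how close the partial sums themselves come to $m$. The
hypothesis of the next result covers every member of the families found
in Theorem~\ref{Thm:Family}.

\begin{Thm}\label{Thm:Terms}
Suppose that $V''$ is completely monotone, or that the distribution is
of type~II. Then at every age, and for every $k\ge1$,
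\begin{equation}
   |m-S_{k-1}|\le|\Theta^ks|\le k!\,s/R^k.
\label{terms}
\end{equation}
If $R\ge1$ and $k=\lfloor R\rfloor$, then
$|m-S_{k-1}|\le e^2s\barF\sqrt R$. If $V''$ is completely monotone and
not identically zero, then $|\Theta^ks|\ge k!\,s\,|s'|^k>0$, so that
the series diverges at every age.
\end{Thm}

\noindent{\bf Proof.} The first inequality in~(\ref{terms}) follows
from the enveloping property. If $\varphi$ is a positive Bernstein
function and $u>0$, then
\[
   \frac{\varphi(u-uz)}{\varphi(u)}=1-\sum_{j\ge1}p_jz^j
   \quad(|z|<1),\qquad
   p_j=\frac{u^j|\varphi^{(j)}(u)|}{j!\,\varphi(u)},
\]
and letting $z\uparrow1$ shows that $\sum p_j\le1$. For type~II,
take $\varphi=q$ to obtain~(\ref{terms}). If $V''$ is completely
monotone, take $\varphi=\rho$. The reciprocal series has coefficients
$v_k=u^k|q^{(k)}(u)|/(k!\,q(u))$, which satisfy the renewal equation
\[
   v_0=1,\qquad v_k=\sum_{j=1}^kp_jv_{k-j}.
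\]
By induction $p_1^k\le v_k\le1$, and here $p_1=u|s'(t)|$. This gives
both bounds on $\Theta^ks$. If $V''$ is not identically zero, then $q$
is not constant, so the completely monotone function $-q'$ has no
zeros; hence $s'<0$. Finally, for $k=\lfloor R\rfloor\ge1$ we have
$k!/R^k\le k!/k^k\le e^{1-k}\sqrt k\le e^{2-R}\sqrt R$. \eop

\medskip

Despite this divergence, the terms at a single age determine $m$. Fix
an enveloping distribution and an age $t$, with $u=R(t)$. Put
$\delta=0$ for type~I and $\delta=1$ for type~II (either choice will do
for the exponential distribution), and let
$c_k=|\Theta^{k+\delta}s(t)|$. For $n\ge1$ define
\[
   G_n(c_0,\dots,c_{2n-1})=\max_{x\in\mathbb R^n}
   \bigg\{2\sum_{i=0}^{n-1}c_ix_i
   -\sum_{i,j=0}^{n-1}(c_{i+j}+c_{i+j+1})x_ix_j\bigg\},
\]
and
\[
   A_n=\delta s+G_n(c_0,\dots,c_{2n-1}),\qquad
   B_n=\delta s+c_0-G_n(c_1,\dots,c_{2n}).
\]
The proof below shows that the maxima exist. Each is found by solving
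$n$ linear equations, and only $r(t),\dots,r^{(2n+\delta)}(t)$ are
needed. Apart from the term $\delta s$, these are the classical
variational forms of the $[n-1/n]$ and $[n/n]$ Pad\'e approximants to
$\sum c_k(-z)^k$ at $z=1$.

Let $L_n(x)=\sum_{i=0}^n\binom ni(-x)^i/i!$ be the Laguerre
polynomials, which are orthonormal for $e^{-x}\,dx$ on $(0,\infty)$,
and let $\ell_n(x)=e^{-x/2}L_n(x)$. We take the following from
Szeg\H o (1975), \S\S5.1, 7.21 and 8.22. First, $|\ell_n|\le1$ on
$[0,\infty)$ and $L_n'=-\sum_{j<n}L_j$. Next,
\begin{equation}
   \int_0^\infty x\ell_n^2\,dx=2n+1,\qquad
   (x\ell_n')'+\Big(n+\frac12-\frac x4\Big)\ell_n=0.
\label{Lag}
\end{equation}
Lastly, Perron's formula implies that for fixed $x>0$,
\begin{equation}
   \log L_n(-x)\sim2\sqrt{nx},\qquad n\to\infty.
\label{Perron}
\end{equation}

\begin{Thm}\label{Thm:Conv}
For every enveloping distribution and every age $t$, we have
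$A_n\uparrow m(t)$ and $B_n\downarrow m(t)$. For $a<t_0<t$,
\begin{equation}
   B_n-A_n\le\frac{\Theta^\delta s(t_0)}{L_n(R(t_0)-R(t))^2}.
\label{gap0}
\end{equation}
Furthermore,
\begin{equation}
   B_n-A_n\le K_n\,\frac{s(t)}{L_n(-R(t))^2},
\label{gap}
\end{equation}
with $K_n=1+\sqrt n$ if $V''$ is completely monotone, and with
$K_n=(n+2)/R(t)$ if the distribution is of type~II.
\end{Thm}

\noindent{\bf Proof.} The completely monotone function $q^{(\delta)}$
is the Laplace transform of a measure $U$ on $[0,\infty)$. Put
$\mu(d\xi)=e^{-u\xi}U(d\xi)$. By~(\ref{rem}) and Lemma~\ref{Lem:T},
\[
   c_k=\int\xi^k\,d\mu,\qquad
   m(t)-\delta s(t)=Tq^{(\delta)}(u)=\int\frac{d\mu}{1+\xi}.
\]
Let $\mathcal P_n$ be the set of real polynomials $P$ of degree at most
$n$ with $P(-1)=1$. These are the polynomials $P=1-(1+\xi)p$ with
$p=\sum_{i<n}x_i\xi^i$, and
\[
   \frac1{1+\xi}-\big(2p-(1+\xi)p^2\big)=\frac{P^2}{1+\xi}.
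\]
Integrating against $d\mu$ and against $\xi\,d\mu$ gives
\begin{equation}
   m-A_n=\min_{P\in\mathcal P_n}\int\frac{P^2}{1+\xi}\,d\mu,\qquad
   B_n-m=\min_{P\in\mathcal P_n}\int\frac{\xi P^2}{1+\xi}\,d\mu.
\label{var}
\end{equation}
The minima exist because a nonnegative quadratic polynomial on
$\mathbb R^n$ attains its infimum. They are nonnegative and
nonincreasing in $n$, and their sum is at most $\int P^2\,d\mu$ for any
$P\in\mathcal P_n$. Taking $P(\xi)=L_n(\tau\xi)/L_n(-\tau)$ with
$0<\tau\le u$, we find that
\begin{equation}
   L_n(-\tau)^2(B_n-A_n)\le
   \int\ell_n(\tau\xi)^2e^{-(u-\tau)\xi}\,U(d\xi).
\label{test}
\end{equation}
The choice $\tau=u-R(t_0)$ proves~(\ref{gap0}), and convergence follows
from~(\ref{Perron}).

Now take $\tau=u$, and let $U_u$ be the image of $U$ under
$\xi\mapsto u\xi$. By~(\ref{test}), the bound~(\ref{gap}) will follow
from
\begin{equation}
   \int\ell_n^2\,dU_u\le K_n\,q(u).
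\label{goal}
\end{equation}

Suppose that $V''$ is completely monotone, and take $\delta=0$. By
Theorem~\ref{Thm:Bern}, $\rho$ is the Laplace exponent of a possibly
killed subordinator $(\sigma_v)_{v\ge0}$. Then
$q(u)=E\int_0^\infty e^{-u\sigma_v}\,dv$, so $U$ is the expected
occupation measure of $\sigma$. The strong Markov property, at the
first time that $u\sigma_v\ge y$, gives
\[
   \int_{[y,\infty)}e^{-x}\,U_u(dx)\le e^{-y}q(u),\qquad y\ge0.
\]
Since $L_n(x)^2\le1+\int_0^x(2L_nL_n')_+\,dy$, it follows that
\[
   \int\ell_n^2\,dU_u
   \le q(u)\bigg(1+\int_0^\infty(2L_nL_n')_+\,e^{-y}\,dy\bigg).
\]
By orthogonality the last integral equals
$\int_0^\infty|L_nL_n'|e^{-y}\,dy$. This is at most $\sqrt n$ by the
Cauchy--Schwarz inequality, which proves~(\ref{goal}) in this case.

For type~II, with $\delta=1$, we have
\[
   q(u)\ge\int_0^uq'(w)\,dw=u\int\frac{1-e^{-x}}x\,U_u(dx)
   \ge u\int\frac{U_u(dx)}{1+x}.
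\]
It therefore suffices to show that $(1+x)\ell_n(x)^2\le n+2$.
Multiplying the differential equation in~(\ref{Lag}) by $\ell_n$ and
integrating gives $\int_0^\infty y(\ell_n')^2\,dy=(2n+1)/4$. As
$y\ell_n(y)^2$ vanishes at $0$ and at $\infty$,
\[
   2x\ell_n(x)^2\le\int_0^\infty|(y\ell_n^2)'|\,dy
   \le1+2\int_0^\infty y|\ell_n\ell_n'|\,dy\le2n+2,
\]
again by the Cauchy--Schwarz inequality. Together with $\ell_n^2\le1$,
this completes the proof. \eop

\medskip

For a distribution of type~I with nonconstant failure rate, the case
$n=1$ reads
\begin{equation}
   \frac{s}{1-s'}\le m\le s-\frac{s(s')^2}{(s')^2+ss''-s'}.
\label{first}
\end{equation}
The left side is the approximation in Theorem~2 of Bradley and Gupta
(2003). For the standard normal distribution, where $m=r-t$ and
$s'=ts-1$, the inequality $m\le s$ is that of Birnbaum (1942), and the
left half of~(\ref{first}) is the inequality $(r-t)(2r-t)\ge1$ of
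Sampford (1953).

\section{Rate of Convergence}\label{sect:Rate}

To bound the errors from below we need to know more about $U$. Call a
real function on an open interval a \emph{Pick function} if it
continues analytically to the upper half-plane with nonnegative
imaginary part there. By L\"owner's theorem these are the operator
monotone functions. They are closed under composition, convergent
mixtures and finite pointwise limits. A Pick function on $(a,\infty)$
has completely monotone derivative, and the reciprocal of a positive
Pick function on $(0,\infty)$ is a \emph{Stieltjes function}
\begin{equation}
   u\longmapsto\gamma+\int_{[0,\infty)}\frac{\nu(d\lambda)}{u+\lambda},
   \qquad\gamma\ge0,\quad\nu\ge0.
\label{Stieltjes}
\end{equation}
See Schilling, Song and Vondra\v cek (2012), Chapters~6, 7 and~12.
Pedersen (2013) studies the Pick property for inverses of Euler's gamma
function and its relatives. We establish it for inverse cumulative
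hazards by treating~(\ref{rho}) as a fixed point equation.

\begin{Thm}\label{Thm:Pick}
If $V'$ is a Pick function on $(a,\infty)$, then $Q$ and $\rho$ are
Pick functions on $(0,\infty)$, and $q$ is a Stieltjes function.
\end{Thm}

\noindent{\bf Proof.} The function $V'$ is nondecreasing, concave and
ultimately positive, and $V''/(V')^2=-(1/V')'$ is integrable at
infinity. We can therefore choose $b>a$ with $V'(b)>0$ and
$4V''(b)<V'(b)^2$. Let $\mathcal C$ be the set of continuous functions
$\varphi$ on $[0,\infty)$ with $b\le\varphi(u)\le b+u/V'(b)$, and
define $J:\mathcal C\to\mathcal C$ by
\[
   J\varphi(u)=b+\int_0^u\frac{dw}{T(V'\circ\varphi)(w)}.
\]
In the norm $\|g\|=\sup_ue^{-u/2}|g(u)|$, both $T$ and integration from
$0$ have norm at most $2$. Also, $V'$ has Lipschitz constant $V''(b)$
on $[b,\infty)$, and $T(V'\circ\varphi)\ge V'(b)$. Hence
\[
   \|J\varphi_1-J\varphi_2\|
   \le\frac{4V''(b)}{V'(b)^2}\,\|\varphi_1-\varphi_2\|.
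\]
By~(\ref{rho}), the function $Q(R(b)+\cdot)$ lies in $\mathcal C$ and
is fixed by $J$. It is thus the pointwise limit of the iterates of $J$
applied to the constant function $b$.

If $\varphi\in\mathcal C$ is a Pick function on $(0,\infty)$, then so
is $V'\circ\varphi$, and so is the mixture of translates
$T(V'\circ\varphi)$. The reciprocal of the latter is bounded and of the
form~(\ref{Stieltjes}). Therefore
$J\varphi(u)=b+\gamma u+\int\log(1+u/\lambda)\,\nu(d\lambda)$ is again
a Pick function. It follows that $Q$ is a Pick function on
$(R(b),\infty)$.

By Theorem~\ref{Thm:Bern}, $Q$ is also analytic in the right
half-plane. The two continuations agree near $(R(b),\infty)$, and hence
in the first quadrant, so $Q$ is a Pick function on all of
$(0,\infty)$. By~(\ref{rho}) the same is true of $\rho$, and $q=1/\rho$
is a Stieltjes function. \eop

\begin{Thm}\label{Thm:Rate}
Suppose that $V'$ is a Pick function on $(a,\infty)$.
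Then~\textup{(\ref{gap})} holds with $K_n=1$. If in addition $f(x)\to0$
as $x\downarrow a$, then at every age $t$,
\[
   \lim_{n\to\infty}\frac{\log(m(t)-A_n)}{\sqrt n}
   =\lim_{n\to\infty}\frac{\log(B_n-m(t))}{\sqrt n}=-4\sqrt{R(t)}.
\]
\end{Thm}

\noindent{\bf Proof.} Here $\delta=0$. Writing $q$ in the
form~(\ref{Stieltjes}), we see that $U$ consists of a mass $\gamma$ at
$0$ and the nonincreasing density
$\omega(\xi)=\int e^{-\lambda\xi}\,\nu(d\lambda)$. For $y\ge0$, the
polynomial $L_n(x+y)-L_n(x)$ in $x$ is orthogonal to $L_n$, and so
\[
   \int_y^\infty\ell_n^2\,dx
   =e^{-y}\int_0^\infty L_n(x+y)^2e^{-x}\,dx\ge e^{-y}.
\]
Equivalently, $\int_0^y\ell_n^2\,dx\le\int_0^ye^{-x}\,dx$ for
$0<y\le\infty$. A nonincreasing density is a mixture of indicators of
such intervals $(0,y)$, and $\ell_n(0)=1$. Therefore
$\int\ell_n^2\,dU_u\le\int e^{-x}\,dU_u=q(u)$, which is~(\ref{goal})
with $K_n=1$. By~(\ref{Perron}), both upper limits are at most
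$-4\sqrt u$.

If $f(a+)=0$, then $q(0+)=\infty$. Thus $\nu([0,\eta])>0$ for every
$\eta>0$, and $\omega(\xi)\ge\nu([0,\eta])e^{-\eta\xi}$. On
$[\eta,\infty)$, both $1/(1+\xi)$ and $\xi/(1+\xi)$ exceed a positive
multiple of $e^{-\eta\xi}$. Each error in~(\ref{var}) is therefore at
least a positive constant, independent of $n$, times
\[
   \min_{P\in\mathcal P_n}\int_\eta^\infty P(\xi)^2e^{-(u+2\eta)\xi}\,d\xi.
\]
Substitute $x=(u+2\eta)(\xi-\eta)$ and expand
$P=\sum_{j\le n}\beta_jL_j(x)$. The integral becomes a fixed positive
multiple of $\sum\beta_j^2$. The constraint becomes
$\sum\beta_jL_j(-z)=1$, where $z=(u+2\eta)(1+\eta)$. Since
\[
   0<L_j(-z)\le\sum_{i\ge0}\frac{(jz)^i}{(i!)^2}\le e^{2\sqrt{jz}},
\]
the Cauchy--Schwarz inequality gives
$\sum\beta_j^2\ge e^{-4\sqrt{nz}}/(n+1)$. Both lower limits are thus at
least $-4\sqrt z$, and we let $\eta\downarrow0$. \eop

\medskip

Both hypotheses of Theorem~\ref{Thm:Rate} hold for the normal
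distribution, where $V'(t)=t$; for the gamma distribution with
$\alpha>1$, where $V'(t)=1-(\alpha-1)/t$; and for the Weibull
distribution with $1<\alpha\le2$, where
$V'(t)=\alpha t^{\alpha-1}-(\alpha-1)/t$. In each case the
sums~(\ref{Sk}) enclose $m$ and diverge at every age, while $A_n$ and
$B_n$ converge to $m$ with error $\exp\{-(4+o(1))\sqrt{nR(t)}\}$.

\section*{References}

{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Baker, G.~A., Jr.\ and Graves-Morris, P. (1996). \emph{Pad\'e
Approximants}, 2nd ed., Cambridge University Press.

\item Baricz, \'A. (2012). Mills' ratio: reciprocal convexity and
functional inequalities, arXiv:1010.3267v4.

\item Bertoin, J., Roynette, B. and Yor, M. (2004). Some connections
between (sub)critical branching mechanisms and Bernstein functions,
arXiv:math/0412322.

\item Birnbaum, Z.~W. (1942). An inequality for Mill's ratio,
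\emph{Ann. Math. Statist.}, {\bf 13}, 245--246.

\item Bradley, D.~M. and Gupta, R.~C. (2003). Limiting behaviour of the
mean residual life, \emph{Ann. Inst. Statist. Math.}, {\bf 55},
217--226; arXiv:math/0411276.

\item Chaubey, Y.~P. and Sen, P.~K. (1999). On smooth estimation of mean
residual life, \emph{J. Statist. Plann. Inference}, {\bf 75}, 223--236.

\item Esary, J.~D. and Proschan, F. (1963). Relationship between system
failure rate and component failure rates, \emph{Technometrics},
{\bf 5}, 183--189.

\item Goldstein, J.~R. and Wachter, K.~W. (2026). Can AI do formal
demography? Why vaccinating the oldest saves both the most lives and
the most years of life, arXiv:2611.03500.

\item Gray, H.~L. and Wang, S. (1991). A general method for
approximating tail probabilities, \emph{J. Amer. Statist. Assoc.},
{\bf 86}, 159--166.

\item Gupta, R.~C. and Bradley, D.~M. (2003). Representing the mean
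residual life in terms of the failure rate, \emph{Math. Comput.
Modelling}, {\bf 37}, 1271--1280; arXiv:math/0411297.

\item Pedersen, H.~L. (2013). Inverses of gamma functions,
arXiv:1309.2167.

\item Sampford, M.~R. (1953). Some inequalities on Mill's ratio and
related functions, \emph{Ann. Math. Statist.}, {\bf 24}, 130--132.

\item Schilling, R.~L., Song, R. and Vondra\v cek, Z. (2012).
\emph{Bernstein Functions: Theory and Applications}, 2nd ed.,
de Gruyter.

\item Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th ed.,
American Mathematical Society.

\item Zlatanov, N. (2024). A method for bounding tail probabilities,
arXiv:2402.13662.
\end{list}}

\end{document}
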